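# Backward Sensor Selection for Detecting a Zero-Mean Gaussian Feature: A Sharp Bound on the Probability of Error

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sensor arrays for detection are usually designed by maximizing a divergence, because the probability of error has no closed form. This paper gives a design guarantee for the probability of error itself. The setting is the detection of a zero-mean Gaussian feature in a Gaussian background, with equally likely hypotheses and Gaussian noise that is independent across sensors. Let $P_e$ be the error probability of all $p$ candidate sensors, and let $\nu$ be the effective dimension of the background. For $\nu<q<p$, clustered sequential backward selection, with the error probability as its cost, returns $q$ sensors whose error probability is at most $Q(\rho\,Q^{-1}(P_e))$. Here $\rho=(q-\nu)/(p-\nu)$ and $Q$ is the Gaussian tail function. The factor $\rho$ does not depend on the covariance of the feature. Under any integer bound on $\nu$, no selection method can guarantee a larger factor. The proof rests on a convexity property and a scaling property of the Gaussian error probability, which also show that $Q^{-1}(P_e)$ is a metric on positive definite covariance matrices. When a standard divergence is the criterion, the algorithm retains the fraction $\rho^2$ of that divergence. An example shows that the error bound fails without the zero-mean assumption.**

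***Index Terms*—Gaussian detection, log-concavity, probability of error, remote imaging, sensor configuration, sequential backward selection.**

## I. Introduction

In many remote imaging problems, the purpose of an array is to decide whether a feature $\mathbf b$ is present in an unknown background $\mathbf x$. The sensor at the $i$th of $p$ candidate locations records

$$H_0:\ \mathbf y_i=\mathbf A_i\mathbf x+\mathbf w_i,\qquad H_1:\ \mathbf y_i=\mathbf A_i(\mathbf x+\mathbf b)+\mathbf w_i \tag{1}$$

where $\mathbf A_i$ is a $d\times n$ matrix and $\mathbf x$, $\mathbf b$, $\mathbf w_i$ are Gaussian. Only $q$ of the locations can be used.

Sharif and Kamalabadi [1] approach this problem with clustered sequential backward selection (CSBS), which starts from the full array and repeatedly discards the least useful sensor. They identify the probability of error as the proper criterion for (1), regard its optimization as intractable, and substitute the J-divergence. Their performance bound concerns a different task, namely the squared reconstruction error after one deletion. This leaves a natural question: *if the full array detects the feature reliably, how reliably can $q$ of its sensors be guaranteed to detect it?*

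For general distributions there is no such guarantee, since the evidence may lie entirely in the dependence among all $p$ sensors. For (1) with a zero-mean feature, the question has a sharp answer. Write $P_e(\mathcal U)$ for the minimum error probability of a set $\mathcal U$ of sensors under equal priors, and define its detectability by

$$D(\mathcal U)=Q^{-1}\big(P_e(\mathcal U)\big),\qquad Q(t)=\frac1{\sqrt{2\pi}}\int_t^\infty e^{-u^2/2}\,du. \tag{2}$$

Suppose the noise is independent across sensors and the background has effective dimension $\nu<q$. We show that CSBS with cost $P_e$ keeps at least the fraction $(q-\nu)/(p-\nu)$ of the detectability of the full array. The feature may have any rank, any strength, and any correlation between sensors.

Earlier work on sensor selection for Gaussian detection optimizes surrogates for $P_e$, an approach taken for sampling design in [2]. Bajović *et al.* [3] prove that selection by the Kullback–Leibler or Chernoff distance is NP-hard, and they assess the resulting error probabilities by simulation. Chepuri and Leus [4] obtain optimal error exponents for conditionally independent observations. For correlated observations, Coutino *et al.* [5] prove approximate submodularity when the hypotheses share a covariance, and obtain local optimality of surrogates when the covariances differ. We know of no earlier sharp selection guarantee for $P_e$ itself with correlated sensors and unequal covariances.

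Passing through a surrogate loses accuracy. The classical upper and lower Bhattacharyya bounds on $P_e$ differ by a factor of two in the exponent, and the bounds of Devroye *et al.* [6] determine $1-2P_e$ only up to a constant factor. We therefore study $P_e$ directly, as a function of the logarithms of the generalized eigenvalues. The Euclidean norm of that vector is, up to scale, the Fisher–Rao distance, which is compared numerically with $P_e$ in one and two dimensions in [7].

Factors of the type $(q-\nu)/(p-\nu)$ are familiar from backward selection for estimation [8]–[10]. Our averaging over the deleted sensor is a block version of the argument used there and in reverse iterative volume sampling [11]. The contribution here is the analysis that makes this averaging apply to the exact error probability.

Section II sets up the model, and Section III establishes two properties of the error probability. Section IV derives the guarantees for CSBS. Section V gives examples on sharpness and on the assumptions, and Section VI concludes.

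## II. Statistical Formulation

In (1), the vectors $\mathbf x,\mathbf b,\mathbf w_1,\dots,\mathbf w_p$ are independent. They are either all real Gaussian, with real $\mathbf A_i$, or all circular complex Gaussian. The covariances $\mathbf\Sigma_x$ and $\mathbf\Sigma_b$ are arbitrary positive semidefinite matrices. Each $\mathbf w_i$ has zero mean and a nonsingular covariance, which we take to be $\mathbf I$ after whitening each sensor. The known mean of the background is subtracted from the data. The mean of the feature is $\mathbf b_0$, and **$\mathbf b_0=\mathbf 0$ unless stated otherwise**.

We allow $N\ge1$ independent snapshots of (1), with all random vectors redrawn each time. The case in [1] is $N=1$. Put $a=N/2$ for real data and $a=N$ for complex data.

Let $\mathcal S=\{1,\dots,p\}$. For $\mathcal U\subseteq\mathcal S$, let $\mathbf A_{\mathcal U}$ stack the matrices $\mathbf A_i$ with $i\in\mathcal U$. The data covariances under the two hypotheses are

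$$\mathbf C_0(\mathcal U)=\mathbf I+\mathbf A_{\mathcal U}\mathbf\Sigma_x\mathbf A_{\mathcal U}^H,\qquad \mathbf C_1(\mathcal U)=\mathbf C_0(\mathcal U)+\mathbf A_{\mathcal U}\mathbf\Sigma_b\mathbf A_{\mathcal U}^H .$$

The *effective dimension of the background* is

$$\nu=\operatorname{tr}\{\mathbf I-\mathbf C_0(\mathcal S)^{-1}\}. \tag{3}$$

It is at most $\operatorname{rank}\mathbf\Sigma_x$. If $\mathbf\Sigma_x$ is invertible, then $\nu=n-\operatorname{tr}\{\mathbf\Sigma_x^{-1}\mathbf\Sigma_e\}$, where $\mathbf\Sigma_e$ is the reconstruction error covariance. Thus $p-\nu$ is the denominator in [1, Theorem 1]. Since $1-1/t$ is nonnegative and increasing for $t\ge1$, eigenvalue interlacing gives

$$\operatorname{tr}\{\mathbf I-\mathbf C_j(\mathcal U)^{-1}\}\le\operatorname{tr}\{\mathbf I-\mathbf C_j(\mathcal S)^{-1}\},\qquad j=0,1. \tag{4}$$

CSBS starts from $\mathcal U_p=\mathcal S$ and, for $m=p,\dots,q+1$, sets

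$$\mathcal U_{m-1}=\mathcal U_m\setminus\{i^*\},\qquad i^*\in\arg\min_{i\in\mathcal U_m}\mathrm{Cost}(\mathcal U_m\setminus\{i\}).$$

Ties may be broken arbitrarily.

It is useful to view the removal of sensors as a projection. Fix $\mathcal U$ and omit it from the notation. The whitened data $\mathbf z=\mathbf C_0^{-1/2}\mathbf y$ have covariance $\mathbf I$ under $H_0$ and

$$\mathbf T=\mathbf C_0^{-1/2}\mathbf C_1\mathbf C_0^{-1/2}\succeq\mathbf I$$

under $H_1$. For $\mathcal W\subseteq\mathcal U$, let $\mathbf E_{\mathcal W}$ consist of the columns of the identity belonging to the sensors in $\mathcal W$. For $\mathbf C\succ\mathbf 0$, the orthogonal projector onto the range of $\mathbf C^{1/2}\mathbf E_{\mathcal W}$ is

$$\mathbf R_{\mathcal W}(\mathbf C)=\mathbf C^{1/2}\mathbf E_{\mathcal W}(\mathbf E_{\mathcal W}^H\mathbf C\mathbf E_{\mathcal W})^{-1}\mathbf E_{\mathcal W}^H\mathbf C^{1/2}. \tag{5}$$

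The data of $\mathcal W$ are $\mathbf E_{\mathcal W}^H\mathbf C_0^{1/2}\mathbf z$. Observing them is equivalent to observing $\mathbf V^H\mathbf z$, where $\mathbf R_{\mathcal W}(\mathbf C_0)=\mathbf V\mathbf V^H$ and $\mathbf V^H\mathbf V=\mathbf I$.

We use the following standard facts. The notation $\mathbf v\prec\mathbf v'$ for vectors means that $\mathbf v$ is a convex combination of permutations of $\mathbf v'$.

1) *Prékopa's theorem* [12]: Integrating a log-concave function over some of its variables gives a log-concave function of the others.

2) *Operator Jensen inequality* [13, Ch. V]: If $h$ is operator concave on an interval containing the spectrum of a Hermitian matrix $\mathbf X$, and $\mathbf V^H\mathbf V=\mathbf I$, then $h(\mathbf V^H\mathbf X\mathbf V)\succeq\mathbf V^Hh(\mathbf X)\mathbf V$. This applies to $\ln t$ on $(0,\infty)$ and to $t/(1+st)$ on $[0,\infty)$ for $s\ge0$.

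3) *Majorization* [13, Chs. II, III]: The diagonal of a Hermitian matrix is majorized by its eigenvalues (Schur). For invertible $\mathbf X$ and $\mathbf Y$, the decreasingly ordered singular values satisfy $\ln\sigma(\mathbf X\mathbf Y)\prec\ln\sigma(\mathbf X)+\ln\sigma(\mathbf Y)$ (Horn).

## III. Probability of Error as an Optimality Criterion

In this section, $\mathbf C_0$ and $\mathbf C_1$ are arbitrary positive definite $k\times k$ matrices. For $\boldsymbol\ell\in\mathbb R^k$, define

$$P(\boldsymbol\ell)=\frac12\int_{\mathbb R^k}\min\{f(\mathbf u),f(\mathbf u-\boldsymbol\ell)\}\,d\mathbf u,\qquad f(\mathbf u)=\prod_{j=1}^k\frac{\exp(au_j-e^{u_j})}{\Gamma(a)} \tag{6}$$

and put $D(\boldsymbol\ell)=Q^{-1}(P(\boldsymbol\ell))$. This number is finite and nonnegative, and it vanishes only at $\boldsymbol\ell=\mathbf 0$.

*Lemma 1 (Convexity):* Let $e^{\ell_1},\dots,e^{\ell_k}$ be the eigenvalues of $\mathbf C_0^{-1}\mathbf C_1$. With $N$ snapshots and equal priors, the minimum error probability between the zero-mean Gaussian laws with these covariances is $P(\boldsymbol\ell)$. Moreover:

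(a) $P$ is unchanged by permuting entries or appending zeros;

(b) $\ln P$ is concave on $\mathbb R^k$;

(c) $P(\boldsymbol\ell)\ge P(\boldsymbol\ell')$ if $\boldsymbol\ell\prec\boldsymbol\ell'$, and also if $0\le\ell_j\le\ell_j'$ for all $j$.

*Proof:* See Appendix A. ■

Lemma 1 will reduce the selection problem to a comparison between $\boldsymbol\ell$ and a multiple of it. The next lemma makes that comparison and is the main analytical step.

*Lemma 2 (Scaling):* For every $\boldsymbol\ell\in\mathbb R^k$ and $0\le\tau\le1$,

$$D(\tau\boldsymbol\ell)\ge\tau D(\boldsymbol\ell).$$

*Proof:* See Appendix B. ■

For Gaussians with a common covariance, $Q^{-1}(P_e)$ is a multiple of the Mahalanobis distance between the means. The two lemmas give a counterpart for a common mean, where no closed form is available.

*Corollary 1:* For all $\boldsymbol\ell,\boldsymbol\ell'\in\mathbb R^k$,

$$D(\boldsymbol\ell+\boldsymbol\ell')\le D(\boldsymbol\ell)+D(\boldsymbol\ell'). \tag{7}$$

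Consequently, $Q^{-1}(P_e)$ between zero-mean Gaussian laws is a metric on positive definite covariance matrices.

*Proof:* We may assume that both vectors are nonzero. Let $c=D(\boldsymbol\ell)+D(\boldsymbol\ell')$ and $\tau=D(\boldsymbol\ell)/c$. Lemma 2 gives $D(\boldsymbol\ell/\tau)\le c$ and $D(\boldsymbol\ell'/(1-\tau))\le c$. The set $\{D\le c\}$ is convex by Lemma 1(b), so it contains $\boldsymbol\ell+\boldsymbol\ell'$.

For three covariances, let $\boldsymbol\ell_{ij}=2\ln\sigma(\mathbf C_i^{-1/2}\mathbf C_j^{1/2})$. This is the vector of log-eigenvalues of $\mathbf C_i^{-1}\mathbf C_j$. Horn's theorem gives $\boldsymbol\ell_{02}\prec\boldsymbol\ell_{01}+\boldsymbol\ell_{12}$, so the triangle inequality follows from Lemma 1(c) and (7). Symmetry and positivity are immediate. ■

## IV. Performance of the CSBS Algorithm

### A. Effect of Removing One Sensor

We first show that a random projection which keeps a fraction $\tau$ of every direction on average has a realization which keeps a fraction $\tau$ of the detectability.

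*Lemma 3:* Let $\mathbf T\succeq\mathbf I$ have log-eigenvalues $\boldsymbol\ell$. For an orthogonal projector $\mathbf R=\mathbf V\mathbf V^H$ with $\mathbf V^H\mathbf V=\mathbf I$, let $\boldsymbol\ell_{\mathbf R}$ be the log-eigenvalues of $\mathbf V^H\mathbf T\mathbf V$. Suppose $\mathbf R$ is random, takes finitely many values, and satisfies $E[\mathbf R]\succeq\tau\mathbf I$ with $0\le\tau\le1$. Then some value of $\mathbf R$ satisfies $D(\boldsymbol\ell_{\mathbf R})\ge\tau D(\boldsymbol\ell)$.

*Proof:* Choose an orthonormal basis in which $\mathbf L=\ln\mathbf T=\operatorname{diag}(\boldsymbol\ell)$. The operator Jensen inequality gives

$$\ln(\mathbf V^H\mathbf T\mathbf V)\succeq\mathbf V^H\mathbf L\mathbf V\succeq\mathbf 0 .$$

Hence the ordered entries of $\boldsymbol\ell_{\mathbf R}$ dominate the ordered eigenvalues of $\mathbf V^H\mathbf L\mathbf V$. Up to zeros, the latter are the eigenvalues of $\mathbf L^{1/2}\mathbf R\mathbf L^{1/2}$, which majorize its diagonal $\mathbf v_{\mathbf R}=(R_{jj}\ell_j)_j$. Lemma 1(a) and (c) therefore give

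$$P(\boldsymbol\ell_{\mathbf R})\le P(\mathbf v_{\mathbf R}). \tag{8}$$

Since $E[R_{jj}]\ge\tau$, Lemma 1(b) and (c) yield

$$E[\ln P(\boldsymbol\ell_{\mathbf R})]\le\ln P\big(E[\mathbf v_{\mathbf R}]\big)\le\ln P(\tau\boldsymbol\ell).$$

Thus $D(\boldsymbol\ell_{\mathbf R})\ge D(\tau\boldsymbol\ell)$ for some value of $\mathbf R$. Lemma 2 completes the proof. ■

The required projection is obtained by deleting a suitably chosen random sensor.

*Lemma 4:* Let $|\mathcal U|=m\ge2$. Let $\mathbf C'\succeq\mathbf I$ act on the data space of $\mathcal U$, with $\operatorname{tr}\{\mathbf I-\mathbf C'^{-1}\}\le\nu'<m$. There are probabilities $\pi_i$, depending only on $\mathbf C'$, such that whenever $\mathbf I\preceq\mathbf C\preceq\mathbf C'$,

$$\sum_{i\in\mathcal U}\pi_i\,\mathbf R_{\mathcal U\setminus\{i\}}(\mathbf C)\succeq\Big(1-\frac1{m-\nu'}\Big)\mathbf I .$$

*Proof:* See Appendix C. ■

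### B. Upper Bound on the Probability of Error

*Theorem 1 (Error Bound for CSBS):* In the model of Section II, let $\mathbf b_0=\mathbf 0$ and $\nu<q<p$. The configuration returned by CSBS with cost $P_e$ satisfies

$$P_e(\mathcal U_q)\le Q\big(\rho\,Q^{-1}(P_e(\mathcal S))\big),\qquad \rho=\frac{q-\nu}{p-\nu}. \tag{9}$$

*Proof:* Fix $m$ with $q<m\le p$, and put

$$\tau_m=\frac{m-1-\nu}{m-\nu}\in(0,1).$$

By (4), Lemma 4 applies to $\mathcal U_m$ with $\mathbf C=\mathbf C'=\mathbf C_0(\mathcal U_m)$ and $\nu'=\nu$. By Lemma 3 and the description following (5), some $i\in\mathcal U_m$ satisfies $D(\mathcal U_m\setminus\{i\})\ge\tau_mD(\mathcal U_m)$. CSBS makes a deletion of largest remaining detectability, so

$$D(\mathcal U_{m-1})\ge\tau_mD(\mathcal U_m).$$

The product $\tau_{q+1}\cdots\tau_p$ telescopes to $\rho$. Hence $D(\mathcal U_q)\ge\rho D(\mathcal S)$, which is (9). ■

For example, if $P_e(\mathcal S)=10^{-9}$ and $\rho=1/2$, then $P_e(\mathcal U_q)<1.4\times10^{-3}$. The bound is also informative for weak features. Since $1-2Q$ is concave on $[0,\infty)$, it implies

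$$1-2P_e(\mathcal U_q)\ge\rho\,\big(1-2P_e(\mathcal S)\big).$$

No subset outperforms the full array, so CSBS also achieves at least $\rho$ times the detectability of the best $q$ sensors.

The theorem assumes that costs are compared exactly. The algorithm uses fewer than $p(p+1)/2$ cost evaluations. Each requires one generalized eigenvalue decomposition and two values of distribution functions of weighted sums of gamma variables (see Appendix B). Algorithms that approximate $1-2P_e$ with a guaranteed relative error are given in [14].

Lemma 3 has two further consequences, neither of which needs $q>\nu$.

*Corollary 2:* Let $\mathbf b_0=\mathbf 0$.

(a) Let $\kappa=\max_i\|\mathbf A_i\mathbf\Sigma_x\mathbf A_i^H\|$, in the spectral norm. For every $1\le q<p$, some set $\mathcal U$ of $q$ sensors satisfies
$$D(\mathcal U)\ge\frac{q}{(1+\kappa)p}\,D(\mathcal S).$$

(b) If the background is known, that is, $\mathbf\Sigma_x=\mathbf 0$, then $D(\mathcal S)\le\sum_{i=1}^pD(\{i\})$.

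*Proof:* (a) Draw $\mathcal U$ uniformly among the sets of size $q$. A given sensor is included with probability $\alpha=q/p$, and a given pair with some probability $\beta\le\alpha$. Fix $\mathbf v$, let $\mathbf g=\mathbf C_0^{-1/2}\mathbf v$ with $\mathbf C_0=\mathbf C_0(\mathcal S)$, and set $\mathbf u=\mathbf C_0^{1/2}\mathbf E_{\mathcal U}\mathbf E_{\mathcal U}^H\mathbf g$. Then $E[\mathbf u]=\alpha\mathbf v$. Since $\|\mathbf g\|\le\|\mathbf v\|$,

$$E\|\mathbf u\|^2=\beta\|\mathbf v\|^2+(\alpha-\beta)\sum_i\mathbf g_i^H(\mathbf C_0)_{ii}\mathbf g_i\le\alpha(1+\kappa)\|\mathbf v\|^2,$$

where the subscripts denote sensor blocks. The vector $\mathbf u$ lies in the range of $\mathbf R=\mathbf R_{\mathcal U}(\mathbf C_0)$. Therefore, for every real $c$,

$$\mathbf v^H\mathbf R\mathbf v\ge2c\operatorname{Re}(\mathbf u^H\mathbf v)-c^2\|\mathbf u\|^2 .$$

Taking $c=1/(1+\kappa)$ and averaging gives $E[\mathbf R]\succeq\frac{\alpha}{1+\kappa}\mathbf I$. Now apply Lemma 3.

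(b) Here $\mathbf C_0=\mathbf I$, so the projectors $\mathbf R_i=\mathbf R_{\{i\}}(\mathbf I)$ sum to $\mathbf I$. In the notation of (8), $\boldsymbol\ell=\sum_i\mathbf v_{\mathbf R_i}$. By (7) and (8), $D(\boldsymbol\ell)\le\sum_iD(\mathbf v_{\mathbf R_i})\le\sum_iD(\{i\})$. ■

Part (b) says that, with a known background, joint processing can at most add the detectabilities of the sensors, however strongly the feature correlates them.

### C. Divergence Criteria

The same averaging covers the detection cost used in [1] and the alternatives listed there. Let $p_0$ and $p_1$ be the densities of the data. Let $\Delta$ denote either Kullback–Leibler divergence, their sum (the J-divergence), or the Chernoff distance $-\ln\int p_0^\alpha p_1^{1-\alpha}$ of a fixed order $\alpha\in(0,1)$. The order $\alpha=1/2$ gives the Bhattacharyya distance.

*Theorem 2:* If $\mathbf b_0=\mathbf 0$ and $\nu<q<p$, then CSBS with cost $-\Delta$ satisfies

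$$\Delta(\mathcal U_q)\ge\Big(\frac{q-\nu}{p-\nu}\Big)^2\Delta(\mathcal S).$$

For arbitrary $\mathbf b_0$, the same holds with $\nu$ replaced, in both the hypothesis and the bound, by $\nu_1=\operatorname{tr}\{\mathbf I-\mathbf C_1(\mathcal S)^{-1}\}$.

*Proof:* Fix $\mathcal U=\mathcal U_m$ with $m>q$. Let $\lambda_j\ge0$ be the eigenvalues of $\mathbf\Lambda=\mathbf T-\mathbf I$, and put $\boldsymbol\mu=\mathbf A_{\mathcal U}\mathbf b_0$. For $0\le s\le1$, let $\mathbf C_s=(1-s)\mathbf C_0+s\mathbf C_1$ and define

$$g(s)=\sum_j\ln(1+s\lambda_j),\qquad \Phi(s)=-g''(s)=\sum_j\Big(\frac{\lambda_j}{1+s\lambda_j}\Big)^2,\qquad \Psi(s)=\boldsymbol\mu^H\mathbf C_s^{-1}\boldsymbol\mu .$$

After division by $a$, the two Kullback–Leibler divergences and the Chernoff distance are

$$\begin{aligned}
g'(0)-g(1)+\Psi(0)&=\int_0^1(1-s)\Phi(s)\,ds+\Psi(0),\\
g(1)-g'(1)+\Psi(1)&=\int_0^1s\,\Phi(s)\,ds+\Psi(1),\\
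g(\alpha)-\alpha g(1)+\alpha(1-\alpha)\Psi(\alpha)&=\int_0^1\big(\min\{s,\alpha\}-s\alpha\big)\Phi(s)\,ds+\alpha(1-\alpha)\Psi(\alpha).
\end{aligned} \tag{10}$$

All weights on the right are nonnegative and independent of $\mathcal U$.

Delete a random sensor according to Lemma 4. Use $(\mathbf C',\nu')=(\mathbf C_0,\nu)$ for the first claim and $(\mathbf C_1,\nu_1)$ for the second, as permitted by (4). Put $\tau=1-1/(m-\nu')$ and let $\mathcal W$ be the remaining set.

Write $\mathbf R=\mathbf R_{\mathcal W}(\mathbf C_0)=\mathbf V\mathbf V^H$ in an eigenbasis of $\mathbf\Lambda$, and let $h(t)=t/(1+st)$. By the operator Jensen inequality and the monotonicity of eigenvalues,

$$\Phi_{\mathcal W}(s)=\operatorname{tr}\{h(\mathbf V^H\mathbf\Lambda\mathbf V)^2\}\ge\operatorname{tr}\{(\mathbf V^Hh(\mathbf\Lambda)\mathbf V)^2\}=\sum_{i,j}h(\lambda_i)h(\lambda_j)|R_{ij}|^2\ge\sum_jh(\lambda_j)^2R_{jj}^2 .$$

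Since $E[R_{jj}^2]\ge\tau^2$, we obtain $E[\Phi_{\mathcal W}(s)]\ge\tau^2\Phi(s)$.

For the first claim, $\Psi$ vanishes. For the second, (5) gives $\Psi_{\mathcal W}(s)=\mathbf v^H\mathbf R_{\mathcal W}(\mathbf C_s)\mathbf v$ with $\mathbf v=\mathbf C_s^{-1/2}\boldsymbol\mu$. As $\mathbf I\preceq\mathbf C_s\preceq\mathbf C_1$, Lemma 4 yields $E[\Psi_{\mathcal W}(s)]\ge\tau\Psi(s)\ge\tau^2\Psi(s)$.

In both cases (10) gives $E[\Delta(\mathcal W)]\ge\tau^2\Delta(\mathcal U)$. The deletion made by CSBS does at least as well as this average, and the factors telescope as before. ■

## V. Examples

### A. Arrays That Attain the Bounds

The factor $(q-\nu)/(p-\nu)$ decreases with $\nu$. For all arrays with $\nu\le r<q$, Theorem 1 therefore guarantees the fraction $\rho_r=(q-r)/(p-r)$. For integer $r$, even exhaustive search cannot guarantee more.

*Theorem 3 (Sharpness):* Let $0\le r<q<p$ be integers and let $\eta>0$.

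(a) Fix $N$ and a divergence $\Delta$ from Section IV-C. There is an array of scalar sensors with $\mathbf b_0=\mathbf 0$, $\nu\le r$ and $D(\mathcal S)>0$ such that every set $\mathcal U$ of $q$ sensors satisfies

$$D(\mathcal U)\le(\rho_r+\eta)D(\mathcal S),\qquad \Delta(\mathcal U)\le(\rho_r^2+\eta)\Delta(\mathcal S).$$

(b) For any $P_0\in(0,1/2)$ and all sufficiently large $N$, there is such an array that satisfies the first inequality and has $P_e(\mathcal S)=P_0$.

*Proof:* Take pixels $x_0,\dots,x_r$, with

$$\mathbf\Sigma_x=\operatorname{diag}(0,G,\dots,G),\qquad\mathbf\Sigma_b=\operatorname{diag}(\epsilon,0,\dots,0).$$

For each $j=1,\dots,r$, a *reference* sensor measures $Gx_j$. Each of the remaining $p-r$ sensors measures the sum $x_0+\dots+x_r$. Then $\nu\le\operatorname{rank}\mathbf\Sigma_x=r$.

Suppose $\mathcal U$ contains $k$ sum sensors and omits $j$ references. Under $H_0$, the conditional variance of the sum given the available references is

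$$v=jG+\frac{(r-j)G}{1+G^3}.$$

Also $\mathbf C_1-\mathbf C_0=\epsilon\,\mathbf e\mathbf e^H$, where $\mathbf e$ is the indicator vector of the sum sensors. There is thus at most one nonzero log-eigenvalue, $\ell_{\mathcal U}=\ln(1+\epsilon c_{\mathcal U})$. Taking a Schur complement gives

$$c_{\mathcal U}=\mathbf e^H\mathbf C_0^{-1}\mathbf e=\mathbf 1^H(\mathbf I_k+v\mathbf 1\mathbf 1^H)^{-1}\mathbf 1=\frac{k}{1+kv}.$$

As $G\to\infty$, this tends to $k$ if $j=0$ and to $0$ otherwise. Hence

$$\max_{|\mathcal U|=q}\ c_{\mathcal U}/c_{\mathcal S}\longrightarrow\rho_r .$$

Fix $G$ so large that this maximum is below $\rho_r+\eta$ and its square is below $\rho_r^2+\eta$.

(a) In one dimension, (6) gives $1-2P(\ell)\sim\frac{\ell}{2}\int|f'|$ as $\ell\downarrow0$. Thus $D(\mathcal U)/D(\mathcal S)\to c_{\mathcal U}/c_{\mathcal S}$ as $\epsilon\to0$. By (10), $\Delta(\mathcal U)/\Delta(\mathcal S)\to(c_{\mathcal U}/c_{\mathcal S})^2$. It suffices to take $\epsilon$ small.

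(b) Let $u$ have the one-dimensional density $f$. By Stirling's formula, the density of $\sqrt a\,(u-\ln a)$ converges pointwise to the standard normal density as $a\to\infty$. By Scheffé's lemma it converges in $L^1$. Therefore

$$\sqrt a\,\ell\to\beta\in[0,\infty)\quad\text{implies}\quad D(\ell)\to\beta/2. \tag{11}$$

For each $N$, choose $\epsilon$ by continuity so that $P_e(\mathcal S)=P_0$. Since $D(\ell)$ is nondecreasing for $\ell\ge0$, (11) forces $\sqrt a\,\ell_{\mathcal S}\to2Q^{-1}(P_0)$. In particular $\epsilon\to0$, so $\ell_{\mathcal U}/\ell_{\mathcal S}\to c_{\mathcal U}/c_{\mathcal S}$. Applying (11) again gives $D(\mathcal U)/D(\mathcal S)\to c_{\mathcal U}/c_{\mathcal S}$. ■

If $q\le r<p$ in this construction, then $c_{\mathcal U}/c_{\mathcal S}\to0$ for every set of $q$ sensors. In that range, the condition $\nu\le r$ guarantees no positive fraction at all.

### B. A Feature With Nonzero Mean

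Theorem 1 fails for general $\mathbf b_0$, even when $\nu=0$. Take real data, $N=1$ and $\mathbf\Sigma_x=\mathbf 0$, and let sensor $i$ measure pixel $i$ of a $p$-pixel image. With $\mathbf e=\mathbf 1/\sqrt p$ and $G\ge2$, set

$$\mathbf b_0=\sqrt G\,\mathbf e,\qquad\mathbf\Sigma_b=G(\mathbf I-\mathbf e\mathbf e^T).$$

The statistic $\mathbf e^T\mathbf y$ shows that $D(\mathcal S)\ge\sqrt G/2$.

For $|\mathcal U|=q<p$, the eigenvalues of $\mathbf C_1(\mathcal U)$ lie in $[1+G/p,\,1+G]$. The mean $\boldsymbol\mu$ of the data under $H_1$ then satisfies $\boldsymbol\mu^T\mathbf C_1^{-1}\boldsymbol\mu\le p$. On the unit ball, both densities are therefore at least $cG^{-q/2}$, with $c>0$ independent of $G$. It follows that $P_e(\mathcal U)\ge c'G^{-q/2}$ and $D(\mathcal U)=O(\sqrt{\ln G})$. Hence $D(\mathcal U)/D(\mathcal S)\to0$.

### C. The J-Divergence as a Substitute for the Error Probability

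The cost in Theorem 1 cannot be replaced by the negative J-divergence. Take real data, $N=1$, $\mathbf\Sigma_x=\mathbf 0$, $p=2$ and $q=1$, and let $G\ge2$ be an integer. The feature has independent zero-mean pixels. Sensor 1 measures one pixel of variance $G$, with its other rows equal to zero. Sensor 2 measures $G$ other pixels, each of variance 1.

Their J-divergences are $G^2/(2+2G)$ and $G/4$, so this criterion keeps sensor 1. However, $P_e(\{1\})\ge cG^{-1/2}$ as in Section V-B, while $P_e(\{2\})$ decays exponentially in $G$ by the Bhattacharyya bound. Thus $D(\{1\})/D(\{2\})\to0$. With cost $P_e$, Theorem 1 guarantees half the detectability of the full array.

## VI. Summary and Conclusion

For a zero-mean Gaussian feature, independent sensor noise and equal priors, backward selection on the exact error probability retains at least the fraction $(q-\nu)/(p-\nu)$ of the detectability whenever $q>\nu$. Backward selection on a standard divergence retains at least the square of that fraction of the divergence. Both factors are the best possible under an integer bound on $\nu$. For a feature with nonzero mean, the divergence guarantee persists with the larger dimension $\nu_1$. Whether (9) also holds in that case with $\nu_1$ in place of $\nu$ is left open.

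## Appendix A: Proof of Lemma 1

An invertible linear map reduces the two covariances to $\mathbf I$ and $\operatorname{diag}(e^{\ell_j})$. Let $X_j$ be the sum of the squared moduli of coordinate $j$ over the $N$ snapshots, divided by two in the real case. The likelihood ratio depends only on $(X_j)_j$.

Under $H_0$, the $X_j$ are independent gamma variables with shape $a$ and rate 1. Under $H_1$, they are distributed as $e^{\ell_j}$ times such variables. Hence $(\ln X_j)_j$ has density $f(\mathbf u)$ under $H_0$ and $f(\mathbf u-\boldsymbol\ell)$ under $H_1$. This proves that the error probability is (6), and it also proves (a).

The function $\ln f$ is concave, and a minimum of concave functions is concave. The integrand in (6) is therefore jointly log-concave in $(\mathbf u,\boldsymbol\ell)$, and Prékopa's theorem gives (b). This step is the known log-concavity of the covariogram of a log-concave function [15].

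The majorization statement in (c) follows from (a) and (b). For the other statement, fix all entries except $\ell_j$. Setting $\ell_j=0$ has the same effect as discarding $X_j$, which cannot reduce the error probability. So $\ln P$ is a concave function of $\ell_j$ with a maximum at zero, and it is nonincreasing on $[0,\infty)$. ■

## Appendix B: Proof of Lemma 2

By Lemma 1(a), we may assume that $k\ge1$ and that every $\ell_j$ is nonzero. Put $F(t)=1-2P(t\boldsymbol\ell)$. This function is continuous on $[0,\infty)$, with $F(0)=0$ and $F\le1$. We show that $F'$ is log-convex as a function of $t^2$, and then compare $F$ with a Gaussian curve.

1) *A Decision Region That Does Not Depend on $t$:* Let $t>0$, and let $X_j$ be as in Appendix A for the vector $t\boldsymbol\ell$. Define

$$s_j=\frac{t\ell_j}{2},\qquad \xi_j=\frac{1-e^{-t\ell_j}}{t\ell_j}\,X_j>0 .$$

Under $H_i$, the $\xi_j$ are independent gamma variables with shape $a$ and rates $\exp(\theta_j^i)$, where

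$$e^{\theta_j^0}=\frac{s_je^{s_j}}{\sinh s_j}=s_j\coth s_j+s_j,\qquad e^{\theta_j^1}=\frac{s_je^{-s_j}}{\sinh s_j}=s_j\coth s_j-s_j .$$

In particular,

$$\theta_j^1-\theta_j^0=-t\ell_j. \tag{12}$$

Write $z(\boldsymbol\xi)=\sum_j\ell_j(\xi_j-a)$. The densities of $\boldsymbol\xi$ under $H_0$ and $H_1$ are $g_te^{-tz/2}$ and $g_te^{tz/2}$, where

$$g_t(\boldsymbol\xi)=\prod_{j=1}^k\frac{\xi_j^{a-1}}{\Gamma(a)}\Big(\frac{s_j}{\sinh s_j}\Big)^a e^{-\xi_js_j\coth s_j}. \tag{13}$$

The optimal test therefore decides $H_1$ on $\{z>0\}$, for every $t>0$.

2) *A Formula for $F'$:* Let $M(\boldsymbol\theta)$ be the probability of $\{z>0\}$ when the $\xi_j$ are independent gamma variables with shape $a$ and rates $e^{\theta_j}$. Let $p_{\boldsymbol\theta}$ be their joint density. Then

$$F(t)=M(\boldsymbol\theta^1)-M(\boldsymbol\theta^0).$$

Condition on all coordinates except $\xi_j$, and put $\zeta_j=a-\sum_{i\ne j}\ell_i(\xi_i-a)/\ell_j$. The event $\{z>0\}$ is $\{\xi_j>\zeta_j\}$ if $\ell_j>0$, and $\{\xi_j<\zeta_j\}$ if $\ell_j<0$. Let $\psi(x)=x^ae^{-x}/\Gamma(a)$ for $x>0$, and $\psi(x)=0$ otherwise. Since $\psi$ is bounded and continuous, dominated convergence shows that $M$ is continuously differentiable, with

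$$\frac{\partial M}{\partial\theta_j}=-\operatorname{sgn}(\ell_j)\,E\big[\psi(e^{\theta_j}\zeta_j)\big]=-\frac{\ell_j}{\|\boldsymbol\ell\|}\int_Z\xi_j\,p_{\boldsymbol\theta}(\boldsymbol\xi)\,d\omega .$$

Here $Z=\{\boldsymbol\xi\in(0,\infty)^k:z(\boldsymbol\xi)=0\}$, and $\omega$ is surface measure on $Z$ (a unit point mass if $k=1$). The second equality uses two facts. First, $\psi(e^{\theta_j}\zeta)$ is $\zeta$ times the density of $\xi_j$ at $\zeta$. Second, $\prod_{i\neq j}d\xi_i=|\ell_j|\,d\omega/\|\boldsymbol\ell\|$ on $Z$.

On $Z$, the densities under both hypotheses equal $g_t$. Hence $\nabla M(\boldsymbol\theta^0)=\nabla M(\boldsymbol\theta^1)$. The chain rule and (12) give

$$F'(t)=\frac1{\|\boldsymbol\ell\|}\int_Z\Big(\sum_j\ell_j^2\xi_j\Big)g_t(\boldsymbol\xi)\,d\omega. \tag{14}$$

This is finite. It is also positive, because $Z$ is a relatively open part of a hyperplane and contains $(a,\dots,a)$.

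3) *Log-Convexity:* The factors in (13) have the form familiar from Lévy's stochastic area formula [16]. We need only the classical expansions

$$\ln\frac{\sinh s}{s}=\sum_{i\ge1}\ln\Big(1+\frac{s^2}{\pi^2i^2}\Big),\qquad s\coth s=1+2\sum_{i\ge1}\frac{s^2}{s^2+\pi^2i^2}.$$

Every term is concave in $s^2$. Thus $\ln g_t(\boldsymbol\xi)$ is convex in $t^2$ for each $\boldsymbol\xi\in Z$. In (14), neither $Z$ nor the positive weight depends on $t$. By Hölder's inequality, $\ln F'(t)$ is convex in $t^2$.

4) *Comparison:* Let $c=D(\boldsymbol\ell)>0$, let $F_0(t)=1-2Q(ct)$, and put $H=F-F_0$. Then

$$H(0)=H(1)=0,\qquad\limsup_{t\to\infty}H(t)\le0. \tag{15}$$

Since $\ln F_0'(t)$ is affine in $t^2$, the function $\ln(F'/F_0')$ is convex in $t^2$.

Suppose $H(\tau)<0$ for some $\tau\in(0,1)$. By the mean value theorem, there are $0<t_1<\tau<t_2<1$ with $H'(t_1)<0<H'(t_2)$. Then $\ln(F'/F_0')$ is negative at $t_1$ and positive at $t_2$. By convexity, it remains positive for all $t\ge t_2$. So $H$ is strictly increasing on $[1,\infty)$, which contradicts (15).

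Hence $F(\tau)\ge F_0(\tau)$ on $[0,1]$. Equivalently, $P(\tau\boldsymbol\ell)\le Q(c\tau)$, or $D(\tau\boldsymbol\ell)\ge\tau D(\boldsymbol\ell)$. ■

## Appendix C: Proof of Lemma 4

Let $w_i>0$ be the smallest eigenvalue of the diagonal block $(\mathbf C'^{-1})_{ii}$. The matrix $\mathbf I-(\mathbf C'^{-1})_{ii}$ is positive semidefinite, so its largest eigenvalue $1-w_i$ is at most its trace. Summing over $i$ gives

$$W:=\sum_iw_i\ge m-\nu'.$$

Set $\pi_i=w_i/W$.

Let $\mathbf K=\mathbf C^{-1}$ and $\mathbf E_i=\mathbf E_{\{i\}}$. The ranges of $\mathbf K^{1/2}\mathbf E_i$ and $\mathbf C^{1/2}\mathbf E_{\mathcal U\setminus\{i\}}$ are orthogonal and have complementary dimensions. Therefore

$$\mathbf I-\mathbf R_{\mathcal U\setminus\{i\}}(\mathbf C)=\mathbf K^{1/2}\mathbf E_i(\mathbf K_{ii})^{-1}\mathbf E_i^H\mathbf K^{1/2}.$$

Since $\mathbf C\preceq\mathbf C'$, we have $\mathbf K_{ii}\succeq(\mathbf C'^{-1})_{ii}\succeq w_i\mathbf I$. It follows that

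$$\sum_iw_i\big(\mathbf I-\mathbf R_{\mathcal U\setminus\{i\}}(\mathbf C)\big)\preceq\mathbf K^{1/2}\Big(\sum_i\mathbf E_i\mathbf E_i^H\Big)\mathbf K^{1/2}=\mathbf K\preceq\mathbf I .$$

Dividing by $W\ge m-\nu'$ proves the lemma. ■
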